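\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dMD}{d_{\mathrm{MD}}}

\begin{document}

\title{\Large Diffusion Hierarchies Meet the Density Cluster Tree\\ in a Sharp Window of Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single linkage applied to the diffusion distance of a lazy random walk on a Gaussian kernel graph, built from $n$ samples on a closed $d$-dimensional manifold. At one explicit diffusion time and with an explicit rescaling of heights, this hierarchy converges to the \emph{density cluster tree} for every continuous positive density. No metastability, separation or finiteness assumption is needed. For H\"older densities we locate both ends of the window of successful times up to additive constants. The window runs from about $\frac12\log N$ to about $(\frac12+\frac1d)\log N$ for the heat semigroup, where $N$ is the order of the degrees. The hierarchy attains the minimax rate in merge distortion for smoothness $\alpha\le2$ when $d\le4$, and a multiscale version attains it for $\alpha\le 1$ in every dimension.
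\end{abstract}

\section{Introduction}

A sample from a density $f$ can be organized into a hierarchy in two familiar ways. One is to estimate the \emph{density cluster tree}, formed by the connected components of the sets $\{f\ge\lambda\}$ \cite{Har81,CD10,EBW15}. The other is to run a random walk on a neighborhood graph and apply single linkage to its diffusion distance \cite{CL06}. Hashemian \cite{Has26} asked when the two hierarchies \emph{meet}, that is, when their merge heights agree after a monotone change of scale.

The main theorem of \cite{Has26} asserts that they meet at population level if the tree has finitely many merge levels and every component of every superlevel set is metastable. The finite-sample version also assumes that the graph distances approximate the population ones. The population statement needs a correction. Single linkage on a connected continuum merges all points at height zero, so the asserted identity forces $f$ to be constant (Proposition~\ref{prop:pop}). We therefore formulate meeting as a limit of hierarchies on samples. In this form we prove it without metastability, finiteness or an approximation hypothesis, and we determine the times at which it occurs.

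The mechanism is \emph{holding}. At time $t$ a lazy walk has not yet moved with some probability $w=a^t$. This atom adds to the squared diffusion distance a multiple of $1/f(X_i)+1/f(X_j)$, which has no counterpart for the population operator of \cite{Has26}. The rest of the transition law adds a penalty for the distance between $X_i$ and $X_j$. Suppose the penalty is negligible for adjacent sample points and prohibitive for distant ones. Then single linkage has to follow paths of short steps, and it pays for the lowest density along the path. This is how the density cluster tree is defined.

Several earlier works are close to ours. Maggioni and Murphy \cite{MM19} and Murphy and Polk \cite{MP22} give time windows in which diffusion distance separates the blocks of a nearly reducible chain. Pelletier and Pudlo \cite{PP11} recover the components of one level set by spectral clustering, after discarding points with a separate density estimate. The cluster tree itself is estimated by robust single linkage \cite{CD10,EBW15}, also on manifolds \cite{BNR13}, and at the minimax rate by variants of DBSCAN \cite{WLR19}. Those methods, like HDBSCAN \cite{CMS13}, insert a density estimate into the linkage rule by hand. Von Luxburg, Radl and Hein \cite{LRH14} showed that commute distance degenerates to a sum of inverse degrees. Our holding term is an analogue of that phenomenon, and we use the diffusion time to balance it against geometry. To our knowledge, recovery of the whole tree from diffusion distance alone has not been proved for a general density.

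We present three results. Write $\sigma$ for the bandwidth and $N=n\sigma^d$. The first (Theorem~\ref{thm:meeting}) is that the hierarchies meet for every continuous positive $f$ when
\[
a^t=N^{-\theta+o(1)},\qquad \tfrac12<\theta<\tfrac12+\tfrac1d .
\]
The second (Theorem~\ref{thm:finite}) is a finite-sample bound for $\alpha$-H\"older densities. It gives the minimax rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for $\alpha\le2$ and $d\le4$, and for $\alpha\le1$ and all $d$ after averaging over times. The third (Theorem~\ref{thm:window}) locates both ends of the window up to additive constants. Outside it, up to a time horizon that is a power of $n$, no calibration of heights succeeds. The walk without laziness, which is the one in \cite{Has26}, fails at every time up to that horizon.

Section~\ref{sec:prelims} contains notation and sampling estimates. Section~\ref{sec:interface} reduces meeting to two inequalities on edge costs, and Section~\ref{sec:meeting} verifies them for continuous densities. Section~\ref{sec:finite} derives the rates and the sharp window from a two-sided estimate of diffusion distance. Section~\ref{sec:geometry} proves that estimate and gives the multiscale result. We close with the remaining questions.

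\section{Preliminaries and notation}\label{sec:prelims}

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $\rho$ and volume $\mu$. Let $X_1,\dots,X_n$ be i.i.d.\ with a continuous density $f>0$. We write
\[
F=1/f,\qquad F_i=F(X_i),\qquad \rho_{ij}=\rho(X_i,X_j),\qquad \Lambda=\log n,\qquad r_n=(\Lambda/n)^{1/d}.
\]
Throughout, the bandwidth $\sigma=\sigma_n$ satisfies $n^\kappa\le N=n\sigma^d\le n^{1-\kappa}$ for a fixed $\kappa>0$. Note that $(r_n/\sigma)^d=\Lambda/N$.

For $0<\alpha\le2$ put $\beta=\min(\alpha,1)$. The class $\mathcal H(\alpha,L)$ consists of the densities with $1/L\le f\le L$ and $|f(x)-f(y)|\le L\rho(x,y)^\beta$. If $\alpha>1$ we also require $f\in C^1$ and $|f(\exp_xu)-f(x)-\langle\nabla f(x),u\rangle|\le L|u|^\alpha$.

Unless stated otherwise, constants $c,C>0$ depend only on $M$, $\kappa$, the parameters $a$ and $C_0$ below, and either $(\alpha,L)$ or, for merely continuous $f$, its minimum and maximum. We always take $n$ larger than a constant of the same kind.

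\subsection{Density cluster tree and merge heights}

The merge height $m_f(x,y)$ is the supremum of the levels $\lambda$ for which $x$ and $y$ lie in one component of $\{f\ge\lambda\}$. It satisfies
\begin{equation}\label{eq:ultra}
m_f(x,y)\le\min\{f(x),f(y)\},\qquad m_f(x,z)\ge\min\{m_f(x,y),m_f(y,z)\}.
\end{equation}
Let $\omega$ be the modulus of continuity of $F$. Joining $x$ to $y$ by a shortest geodesic gives
\begin{equation}\label{eq:geo}
1/m_f(x,y)\le\min\Big\{\tfrac12\big(F(x)+F(y)\big)+\omega(\rho(x,y)),\ \max F\Big\}.
\end{equation}
Together these show that $m_f$ is continuous.

\subsection{Diffusion operator and diffusion distance}

We use the Gaussian kernel and random walk of \cite{Has26}, with loops included:
\[
K(x,y)=\frac{e^{-\rho(x,y)^2/\sigma^2}}{(\pi\sigma^2)^{d/2}},\qquad
q(x)=\frac1n\sum_lK(x,X_l),\qquad
P(x,l)=\frac{K(x,X_l)}{nq(x)} .
\]
The formula $Pu(x)=\sum_lP(x,l)u(X_l)$ defines a function on all of $M$. On the sample, $P$ is a Markov matrix. It is reversible for $\nu_i=q_i/(nZ)$, where $q_i=q(X_i)$ and $Z=n^{-1}\sum_iq_i$. For functions on the sample, the inner product and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\nu$.

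For a random number of steps $J\in\{0,1,2,\dots\}$ put
\[
Q=\sum_{k\ge0}\Prob(J=k)P^k,\qquad w=\Prob(J=0),\qquad \zeta=2nZw^2 .
\]
By \emph{lazy diffusion at time $t\ge1$} we mean either of the operators
\[
Q=(aI+(1-a)P)^t\quad(0<a<1\text{ fixed},\ t\text{ an integer}),\qquad Q=e^{-t(I-P)}\quad(a:=1/e).
\]
Here $J$ is binomial or Poisson, $\E J\le t$, and $w=a^t$. The \emph{plain walk} $Q=P^t$ has $w=0$.

\begin{definition}[Diffusion distance \cite{CL06}]
We set $d_Q(i,j)^2=\sum_l(Q_{il}-Q_{jl})^2/\nu_l$.
\end{definition}

Fix $i\ne j$ and let $\xi=\one_i/\nu_i-\one_j/\nu_j$. By reversibility, $(P^k\xi)(X_l)=(P^k_{il}-P^k_{jl})/\nu_l$. Hence
\begin{equation}\label{eq:xi}
d_Q(i,j)=\|Q\xi\|_2,\qquad \langle Q\xi,\varphi\rangle=Q\varphi(X_i)-Q\varphi(X_j),\qquad
w^2\|\xi\|_2^2=\frac\zeta2\Big(\frac1{q_i}+\frac1{q_j}\Big).
\end{equation}

\subsection{Diffusion hierarchy and meeting}

The single-linkage merge height of two points is the infimum, over finite chains joining them, of the largest dissimilarity between consecutive points. We write $\hat m(i,j)$ for the merge heights of $d_Q$ on the sample. In \cite{Has26} the same construction is applied on all of $M$ to the population diffusion distance $d_t$, giving merge heights $m_t$. That object carries no information.

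\begin{proposition}[The population hierarchy is trivial]\label{prop:pop}
For every integer $t\ge1$ we have $m_t\equiv0$. If $m_t(x,y)=g(m_f(x,y))$ for all $x\ne y$ and some injective $g$, then $f$ is constant.
\end{proposition}

\begin{proof}
The population transition densities are jointly continuous, so $d_t(x,y)\to0$ uniformly as $\rho(x,y)\to0$. Subdividing a path gives $m_t=0$. If $g$ is injective, then $m_f$ is constant off the diagonal. Letting $y\to x$ shows that $f$ is constant.
\end{proof}

We therefore compare the trees on the sample, in the merge distortion of \cite{EBW15,Has26} taken over distinct points. Dense clusters form at high density levels and at low linkage thresholds, so a calibration has to reverse order.

\begin{definition}[Meeting]
For a function $g$ put
\[
\dMD(g\circ\hat m,m_f)=\max_{i\ne j}\big|g(\hat m(i,j))-m_f(X_i,X_j)\big|.
\]
Let $\Err_n$ be the infimum of this quantity over all nonincreasing $g$. The hierarchies \emph{meet} if $\Err_n\to0$ in probability. They \emph{stay apart} if $\Prob(\Err_n\ge\gamma)\to1$ for some $\gamma>0$.
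\end{definition}

All our positive results use the calibration $g_n(\tau)=\zeta/\tau^2$, which is computed from the graph.

\subsection{Sampling estimates}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Let $\iota$ be the injectivity radius, and put $v(x,z)=\chi(4\rho(x,z)/\iota)\exp_x^{-1}(z)/\sigma$, extended by zero.

\begin{lemma}[Regular samples]\label{lem:sample}
There is a constant $C_1$ such that, with probability at least $1-n^{-2}$, the following hold for all $x,y\in M$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item If $C_1r_n\le r\le\operatorname{diam}M$, the ball $B(x,r)$ contains between $cnr^d$ and $Cnr^d$ sample points.
\item For $b=0,1,2$, the sample average of $K(x,\cdot)v(x,\cdot)^{\otimes b}$ is within $C\sqrt{\Lambda/N}$ of its integral against $f\,d\mu$.
\item The same is true of $\sigma^dK(x,\cdot)K(\cdot,y)$.
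\end{enumerate}
\end{lemma}

\begin{proof}
For (S1), apply Chernoff's bound to the balls with centers in an $r_n$-net and dyadic radii at least $C_1r_n/4$, with $C_1$ large. Any ball in (S1) lies between two such balls of comparable radius.

The functions in (S2) and (S3) have supremum and second moment at most $C\sigma^{-d}$. For fixed $x,y$, Bernstein's inequality gives the stated deviation, with failure probability any prescribed negative power of $n$. In finitely many local frames, these functions are Lipschitz in $(x,y)$ with constant polynomial in $n$. A union bound over a net of polynomial size finishes the proof.
\end{proof}

From now on we work on this event. In normal coordinates $d\mu=(1+O(|u|^2))\,du$, so $\int K(x,\cdot)\,d\mu=1+O(\sigma^2)$. By (S2), $q\asymp1$, $Z\asymp1$, $\nu_i\asymp1/n$, and $q\to f$ uniformly. If $f\in\mathcal H(\alpha,L)$ then
\begin{equation}\label{eq:kde}
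\|q-f\|_\infty\le C\eps,\qquad \eps:=\sqrt{\Lambda/N}+\sigma^\alpha,
\end{equation}
where for $\alpha>1$ the linear Taylor term of $f$ integrates to zero against the Gaussian.

Next, $|\nabla_xK|\le2\sigma^{-2}\rho K$ almost everywhere. Summing over annuli of width $\sigma$ with (S1) gives
\begin{equation}\label{eq:moments}
\sum_l\big(P(x,l)+\sigma|\nabla_xP(x,l)|\big)\big(\rho(x,X_l)/\sigma\big)^b\le C,\qquad b=0,1,2,3.
\end{equation}
Since $\sum_l\nabla_xP(x,l)=0$, it follows that
\begin{equation}\label{eq:onestep}
\Lip(Pu)\le C\min\{\|u\|_\infty/\sigma,\ \Lip(u)\},\qquad \|Pu-u\|_\infty\le C\sigma\Lip(u).
\end{equation}
By duality, $\|P\xi\|_1\le C\min(1,\rho_{ij}/\sigma)$. The function $P(x,l)/\nu_l=ZK(x,X_l)/(q(x)q_l)$ is at most $C\sigma^{-d}$ and is $C\sigma^{-d-1}$-Lipschitz in $x$. Using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ we obtain
\begin{equation}\label{eq:Pxi}
\|P\xi\|_\infty\le C\sigma^{-d}\min(1,\rho_{ij}/\sigma),\qquad \|P\xi\|_2\le C\sigma^{-d/2}\min(1,\rho_{ij}/\sigma).
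\end{equation}

\section{Edge-cost interface}\label{sec:interface}

Assume $w>0$ and define the edge costs $E_{ij}=d_Q(i,j)^2/\zeta$. Their single-linkage merge heights are $\hat m^2/\zeta=1/(g_n\circ\hat m)$. The following condition takes the place of metastability. It asks that short edges cost about the local value of $F$, and that no edge offer a cheap way across a valley.

\begin{definition}[Edge Cost Condition]
The costs satisfy ECC with tolerance $\eta$ if, for all $i\ne j$,
\begin{enumerate}[label=(ECC\arabic*),leftmargin=*]
\item $E_{ij}\le\max(F_i,F_j)+\eta$ whenever $\rho_{ij}\le3C_1r_n$;
\item $E_{ij}\ge1/m_f(X_i,X_j)-\eta$.
\end{enumerate}
\end{definition}

The next lemma is the usual connectedness and separation argument for cluster trees \cite{CD10,EBW15}, written for edge costs.

\begin{lemma}[From edges to trees]\label{lem:ecc}
Under ECC with tolerance $\eta$, all $i\ne j$ satisfy
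\[
-\eta\le\frac{\hat m(i,j)^2}{\zeta}-\frac1{m_f(X_i,X_j)}\le\eta+\omega(C_1r_n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ultra}, every chain from $i$ to $j$ has an edge $(i',j')$ with $m_f(X_{i'},X_{j'})\le m_f(X_i,X_j)$. Applying (ECC2) to this edge gives the lower bound.

For the upper bound take $0<\lambda<m_f(X_i,X_j)$. The two points lie in a connected subset of $\{f\ge\lambda\}$, so they are joined inside it by a finite chain with steps at most $C_1r_n$. Move each interior point of the chain to a sample point within distance $C_1r_n$, using (S1), and delete consecutive repetitions. The new steps are at most $3C_1r_n$, and $F\le1/\lambda+\omega(C_1r_n)$ at every vertex. Apply (ECC1) and let $\lambda\uparrow m_f(X_i,X_j)$.
\end{proof}

\section{Meeting for continuous densities}\label{sec:meeting}

We now verify ECC using only continuity. Put $\bar F_{ij}=\frac12(1/q_i+1/q_j)$, so that $\bar F_{ij}=\frac12(F_i+F_j)+o(1)$ uniformly.

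\subsection{Near and far bounds}

The first bound says that two nearby walks are hard to distinguish once they have moved.

\begin{lemma}[Near pairs]\label{lem:near}
If $w>0$, then $\sqrt{E_{ij}}\le\sqrt{\bar F_{ij}}+C\rho_{ij}/(\sigma w\sqrt N)$ for all $i\ne j$.
\end{lemma}

\begin{proof}
As $P$ is a contraction of $L^2(\nu)$, we have $\|Q\xi\|_2\le w\|\xi\|_2+\|P\xi\|_2$. Divide by $\sqrt\zeta\asymp w\sqrt n$ and use \eqref{eq:xi} and \eqref{eq:Pxi}.
\end{proof}

The second bound says that the holding term cannot be cancelled, and that long edges pay an additional price.

\begin{lemma}[All pairs and far pairs]\label{lem:far}
For lazy diffusion at a time $1\le t\le\Lambda^2$ we have $E_{ij}\ge(1-o(1))\bar F_{ij}$, uniformly over $i\neq j$. Moreover, there is a constant $C_2$ such that $E_{ij}\ge c/(Nw^2t^d)$ whenever $\rho_{ij}\ge C_2\sigma t$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $P$ onto $[-N^{-1/4},N^{-1/4}]$. By \eqref{eq:Pxi} and $\|\xi\|_2^2\asymp n$,
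\[
\|(I-\Pi)\xi\|_2^2\le N^{1/2}\|P\xi\|_2^2\le CN^{-1/2}\|\xi\|_2^2 .
\]
On the range of $\Pi$, the eigenvalues of $Q$ are $w(1+O(tN^{-1/4}))$. Hence $\|Q\xi\|_2\ge\|Q\Pi\xi\|_2\ge(1-o(1))w\|\xi\|_2$, which is the first claim.

For the second, let $R=C_2\sigma t$ and $\varphi=(1-\rho(X_i,\cdot)/R)_+$. Telescoping and \eqref{eq:onestep} give $\|P^k\varphi-\varphi\|_\infty\le Ck\sigma/R$. So $\|Q\varphi-\varphi\|_\infty\le1/4$ if $C_2$ is large. Since $\varphi(X_i)=1$ and $\varphi(X_j)=0$, \eqref{eq:xi} and (S1) give
\[
\tfrac12\le\langle Q\xi,\varphi\rangle\le d_Q(i,j)\|\varphi\|_2\le C\,d_Q(i,j)R^{d/2}.
\]
Square and divide by $\zeta$.
\end{proof}

\subsection{Meeting theorem}

Lemma~\ref{lem:near} needs $w$ to be not too small, and Lemma~\ref{lem:far} needs it to be not too large. The two requirements are compatible because $r_n$ is much smaller than $\sigma$.

\begin{theorem}[Meeting without metastability]\label{thm:meeting}
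Let $f$ be any continuous positive density on $M$. Run lazy diffusion to a time $t=t_n$ with
\[
\frac{t\log(1/a)}{\log N}\longrightarrow\theta\in\Big(\frac12,\ \frac12+\frac1d\Big).
\]
Then, almost surely,
\[
\max_{i\ne j}\left|\frac{2a^{2t}\sum_lq_l}{\hat m(i,j)^2}-m_f(X_i,X_j)\right|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
By Borel--Cantelli, the event of Lemma~\ref{lem:sample} holds for all large $n$. We have $w=N^{-\theta+o(1)}$, so
\[
\frac{r_n}{\sigma w\sqrt N}=N^{\theta-1/2-1/d+o(1)}\to0,\qquad \frac1{Nw^2t^d}=N^{2\theta-1+o(1)}\to\infty .
\]
The first limit and Lemma~\ref{lem:near} give (ECC1) with tolerance $o(1)$.

For (ECC2) we use Lemma~\ref{lem:far} and \eqref{eq:geo}. If $\rho_{ij}<C_2\sigma t$, then $\omega(\rho_{ij})=o(1)$ and
\[
E_{ij}\ge\tfrac12(F_i+F_j)-o(1)\ge1/m_f(X_i,X_j)-o(1).
\]
If $\rho_{ij}\ge C_2\sigma t$, the second limit gives $E_{ij}\ge\max F\ge1/m_f(X_i,X_j)$ for large $n$.

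Lemma~\ref{lem:ecc} now shows that $\hat m^2/\zeta-1/m_f\to0$ uniformly. Since $1/m_f\ge\min F>0$, we may take reciprocals.
\end{proof}

Neither the time nor the calibration requires knowledge of $f$, and the tree may have infinitely many branches. The conclusion can also be read level by level. Let $\eta_n\to0$ be the error, and cut the dendrogram at height $\sqrt{\zeta/\lambda}$. Simultaneously for all $\lambda>0$, this cut joins any two sample points in one component of $\{f\ge\lambda+\eta_n\}$, and it separates any two with $m_f<\lambda-\eta_n$.

\section{Finite-sample theory}\label{sec:finite}

For the rest of the paper $f\in\mathcal H(\alpha,L)$. Define
\[
\delta=\sqrt{\Lambda/N}+\sigma^\beta,\qquad T_*=\lfloor\delta^{-2}\Lambda^{-2d-6}\rfloor .
\]
The horizon $T_*$ is at least a positive power of $n$. If $\alpha\ge1$ and $N\ge\Lambda\sigma^{-2}$, it equals $\sigma^{-2}$ up to logarithmic factors. This is the diffusive time scale of the whole manifold.

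\subsection{Two-sided estimate of diffusion distance}

Sharp results need the exact order of the geometric penalty. We state it for a class of step distributions that also covers the multiscale construction.

\begin{definition}[Clock]
Fix $C_0$. We call $J$ a \emph{clock of scale $T\ge1$} if
\[
\E J\le C_0T,\qquad \Prob(J\ge1)\ge1/C_0,\qquad \E\big[J^{-(d+2)/4};\,J\ge1\big]\le C_0T^{-(d+2)/4}.
\]
Its \emph{diffusion length} is $\ell=\sigma\sqrt T$.
\end{definition}

The plain walk at time $t$ has a clock of scale $t$. So does lazy diffusion, because $\Prob(J\le ct)\le e^{-ct}$ by Chernoff's bound.

\begin{theorem}[Holding term plus penalty]\label{thm:twosided}
Let $J$ be a clock of scale $T\le T_*$, and put $s_{ij}=\ell^{-d/2}\min(1,\rho_{ij}/\ell)$. On the event of Lemma~\ref{lem:sample}, for all $i\ne j$,
\[
\zeta\Big(\frac{F_i+F_j}2-C\eps\Big)+c\,s_{ij}^2\ \le\ d_Q(i,j)^2\ \le\ \zeta\Big(\frac{F_i+F_j}2+C\eps\Big)+C\,s_{ij}^2 .
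\]
\end{theorem}

The proof is in Section~\ref{sec:geometry}. The estimate holds however close $X_i$ and $X_j$ are, which matters for the end of the window.

\subsection{Merge-distortion theorem}

When $w>0$, the relative strength of the penalty is described by one number:
\begin{equation}\label{eq:B}
B=\frac1{nw^2\ell^{d+2}},\qquad \frac{s_{ij}^2}{\zeta}\asymp B\min(\rho_{ij},\ell)^2 .
\end{equation}

\begin{theorem}[Finite-sample merge distortion]\label{thm:finite}
There is a constant $C_3$ with the following property. Let $J$ be a clock of scale $T\le T_*$ with $w>0$ and $B\ell^2\ge C_3$. With probability at least $1-n^{-2}$,
\[
\dMD(g_n\circ\hat m,m_f)\le C\Big(\sqrt{\Lambda/N}+\sigma^\alpha+Br_n^2+B^{-\beta/(2-\beta)}\Big).
\]
\end{theorem}

\begin{proof}
Let $\eta$ be the sum in parentheses. We have $\omega(r)\le Cr^\beta$, and maximizing over $r$ gives
\begin{equation}\label{eq:young}
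\omega(r)-cBr^2\le CB^{-\beta/(2-\beta)}\qquad(r\ge0).
\end{equation}
In particular $\omega(C_1r_n)\le C\eta$.

The upper bound in Theorem~\ref{thm:twosided} and \eqref{eq:B} give (ECC1) with tolerance $C\eta$. If $\rho_{ij}\le\ell$, the lower bound, \eqref{eq:geo} and \eqref{eq:young} give
\[
E_{ij}\ge\frac1{m_f(X_i,X_j)}-\omega(\rho_{ij})-C\eps+cB\rho_{ij}^2\ge\frac1{m_f(X_i,X_j)}-C\eta .
\]
If $\rho_{ij}>\ell$, then $E_{ij}\ge cB\ell^2\ge\max F$ once $C_3$ is large. So (ECC2) holds as well, and Lemma~\ref{lem:ecc} gives $|\hat m^2/\zeta-1/m_f|\le C\eta$. Finally, $1/m_f\ge1/L$ and every cost is at least $1/L-C\eps\ge1/(2L)$. Taking reciprocals therefore changes the bound by a constant factor only.
\end{proof}

\begin{corollary}[Optimal rate at a single time]\label{cor:rate}
Let $d\le4$, $0<\alpha\le2$ and $\sigma=(\Lambda/n)^{1/(2\alpha+d)}$. Run lazy diffusion to time
\[
t=\left\lceil\frac{\log N+(\frac d2+1)\log\log N}{2\log(1/a)}\right\rceil .
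\]
Then $\dMD(g_n\circ\hat m,m_f)\le C(\log n/n)^{\alpha/(2\alpha+d)}$ with probability at least $1-n^{-2}$.
\end{corollary}

\begin{proof}
Here $\Lambda/N=\sigma^{2\alpha}$ and $w^{-2}\asymp Nt^{d/2+1}$. Thus $B\asymp\sigma^{-2}$ and $B\ell^2\asymp t\to\infty$. The last two terms in Theorem~\ref{thm:finite} have orders $\sigma^{4\alpha/d}$ and $\sigma^{2\beta/(2-\beta)}$. Both exponents are at least $\alpha$.
\end{proof}

This is the known optimal rate for cluster trees \cite{WLR19}. Our domain and loss differ slightly from theirs, so we include the standard lower-bound argument \cite{Tsy09}.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $d\ge1$ and $L>\max\{\mu(M),1/\mu(M)\}$. For every estimator of $(m_f(X_i,X_j))_{i\ne j}$ there is an $f\in\mathcal H(\alpha,L)$ under which its largest error is at least $c(\log n/n)^{\alpha/(2\alpha+d)}$ with probability at least $1/2$.
\end{proposition}

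\begin{proof}
Take $\sigma$ as in the corollary, and $S\asymp\sigma^{-d}$ disjoint balls of radius $\sigma$. Let $\phi_k$ be smooth, supported in the $k$th ball, of integral zero, equal to $1$ on the concentric ball of radius $\sigma/4$, and with $|\nabla^b\phi_k|\le C\sigma^{-b}$ for $b\le2$. For a small constant $\gamma$, the densities $f_k=1/\mu(M)+\gamma\sigma^\alpha\phi_k$ lie in $\mathcal H(\alpha,L)$. The Kullback--Leibler divergence of an $f_k$-sample from a uniform sample is at most $C\gamma^2n\sigma^{2\alpha+d}\le\frac14\log S$. By Fano's inequality, every test for $k$ errs with average probability at least $3/4-o(1)$.

By (S1), with probability $1-o(1)$ we can pick two sample points in each inner ball. Under $f_k$, the $k$th pair has merge height $1/\mu(M)+\gamma\sigma^\alpha$, and the others have merge height at most $1/\mu(M)$. So an estimate with error below $\gamma\sigma^\alpha/2$ identifies $k$.
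\end{proof}

\subsection{The sharp window}

Define
\[
t_-=\frac{\log N+\frac d2\log\log N}{2\log(1/a)},\qquad
t_+=t_-+\frac{\frac2d\log(N/\Lambda)+\log\log N}{2\log(1/a)} .
\]
Before $t_-$, single linkage can jump across valleys. After $t_+$, it responds to accidental gaps in the sample, an effect familiar from ordinary single linkage \cite{Har81,Pen03}. Say that $f$ \emph{has a valley} if $m_f(x,y)<\min\{f(x),f(y)\}$ for some $x,y$, that is, if its cluster tree branches.

\begin{theorem}[Sharp window]\label{thm:window}
Fix $f\in\mathcal H(\alpha,L)$. There is a constant $C_f$, which may depend on $f$, such that the following hold for lazy diffusion at times $t=t_n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $t\ge t_-+C_f$ and $t_+-t\to\infty$, the hierarchies meet, with calibration $g_n$.
\item If $f$ has a valley and $1\le t\le t_--C_f$, they stay apart.
\item If $f$ is not constant and $t_+-b\le t\le T_*$ for some fixed $b$, they stay apart.
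\end{enumerate}
For the plain walk and nonconstant $f$, they stay apart along every sequence $1\le t\le T_*$.
\end{theorem}

\begin{proof}
With $T=t$, the definitions give
\begin{equation}\label{eq:ends}
B\ell^2=a^{-2(t-t_-)}\Big(\frac{\log N}t\Big)^{d/2},\qquad
Br_n^2=a^{-2(t-t_+)}\Big(\frac{\log N}t\Big)^{d/2+1}.
\end{equation}

\emph{Step 1. Inside the window.} In (i) we have $t\asymp\log N$. So $B\ell^2\ge C_3$ for large $C_f$, and $Br_n^2\to0$. Also $B\ge C_3\ell^{-2}\to\infty$. Theorem~\ref{thm:finite} applies.

For the negative claims we use the following observation. If $\hat m(i,j)\le\hat m(i',j')$, then every nonincreasing $g$ has $g(\hat m(i,j))\ge g(\hat m(i',j'))$, and therefore
\begin{equation}\label{eq:reverse}
\Err_n\ge\tfrac12\big(m_f(X_{i'},X_{j'})-m_f(X_i,X_j)\big).
\end{equation}
Let $x_*$ maximize $f$, and put $F_*=F(x_*)$.

\emph{Step 2. Early times.} Take $x,y$ as in the definition of a valley. By \eqref{eq:ultra}, one of them, say $y$, satisfies $m_f(x_*,y)<f(y)$. As $1/m_f\le\max F$ and $M$ is connected, there is a point $z$ with
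\[
F(y)<F(z)<1/m_f(x_*,y).
\]
Let $X_i,X_j$ be the sample points nearest to $x_*,y$, and let $X_{i'},X_{j'}$ be the two nearest to $z$. Apply Theorem~\ref{thm:twosided} to the edge $(i,j)$ and to all edges at $i'$:
\[
\frac{\hat m(i,j)^2}\zeta\le\frac{F_*+F(y)}2+CB\ell^2+o(1),\qquad
\frac{\hat m(i',j')^2}\zeta\ge\frac{F_*+F(z)}2-o(1).
\]
By \eqref{eq:ends}, $B\ell^2=o(1)$ for $1\le t\le t_-/2$, and $B\ell^2\le Ca^{2C_f}$ for $t_-/2\le t\le t_--C_f$. So $\hat m(i,j)<\hat m(i',j')$ if $C_f$ and $n$ are large. The right side of \eqref{eq:reverse} tends to $\frac12(f(z)-m_f(x_*,y))>0$. This proves (ii).

\emph{Step 3. An isolated point.} There is a constant $c_1>0$ such that any fixed ball $U$ contains, with probability tending to one, a sample point with no other sample point within $c_1r_n$. To see this, place in $U$ a family of order $n/\Lambda$ disjoint balls of radius $2c_1r_n$. Let $p_k$ be the probability mass of the $k$th ball, and $p_k'\asymp\Lambda/n$ that of the concentric ball of half the radius. Choose $c_1$ so that $p_k\le\Lambda/(4n)$. Let $A_k$ be the event that the $k$th ball contains exactly one sample point and that this point lies in the inner ball. Then
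\[
\Prob(A_k)=np_k'(1-p_k)^{n-1}\ge n^{-1/2},
\]
and for $k\ne l$,
\[
\Prob(A_k\cap A_l)=n(n-1)p_k'p_l'(1-p_k-p_l)^{n-2}\le(1+o(1))\Prob(A_k)\Prob(A_l).
\]
Since $\sum_k\Prob(A_k)\to\infty$, Chebyshev's inequality proves the claim.

\emph{Step 4. Late times and the plain walk.} Put $s_*^2=r_n^2\ell^{-d-2}$. In (iii), the second expression in \eqref{eq:ends} is increasing for $t\ge t_+-b$, so it is bounded below by a positive constant. Hence $\zeta\le C_bs_*^2$ for a constant $C_b$. For the plain walk this inequality holds because $\zeta=0$.

Let $0<3\gamma<\max F-F_*$. Choose a ball $U$ on which $F\le F_*+\gamma$, and a ball $U'$ on which $F_*+2\gamma\le F\le F_*+3\gamma$. Let $X_{i'}\in U$ be isolated as in Step 3, and let $X_{j'}$ be any other sample point in $U$. The ball $U'$ contains order $n$ sample points. By packing, two of them satisfy $\rho_{ij}=O(n^{-1/d})=o(r_n)$. Theorem~\ref{thm:twosided} gives
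\[
\hat m(i,j)^2\le\zeta(F_*+3\gamma+C\eps)+o(s_*^2),\qquad
\hat m(i',j')^2\ge\zeta(F_*-C\eps)+c\,s_*^2,
\]
with $c$ independent of $\gamma$. Fix $\gamma$ so that $3\gamma C_b<c/2$. Then $\hat m(i,j)<\hat m(i',j')$ for large $n$. But $m_f(X_{i'},X_{j'})\ge1/(F_*+\gamma)$ and $m_f(X_i,X_j)\le1/(F_*+2\gamma)$. Now \eqref{eq:reverse} finishes the proof.
\end{proof}

In particular, neither endpoint of the interval in Theorem~\ref{thm:meeting} can be moved outward.

\section{Geometry and multiscale meeting}\label{sec:geometry}

It remains to prove Theorem~\ref{thm:twosided}. We show that $k$ steps of the walk smooth functions at the scale
\[
\ell_k=\sigma\sqrt{\min(k,T_*)},
\]
and that they barely change functions which vary on a much larger scale. Transferring regularity from a continuum operator to a random graph is the strategy of Calder, Garc\'ia Trillos and Lewicka \cite{CGL22}. Related graph heat kernel estimates appear in \cite{BCM24}. We give a direct argument for the bounds we need.

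\subsection{Regularity of the walk}

We use three classical facts about the kernel $h_s$ of $e^{s\Delta}$ on a closed manifold. For $0<s\le1$,
\begin{equation}\label{eq:heat}
h_s\le Cs^{-d/2}e^{-c\rho^2/s},\quad
\Lip(e^{s\Delta}u)\le Cs^{-1/2}\|u\|_\infty,\quad
\big|h_s-(4\pi s)^{-d/2}e^{-\rho^2/(4s)}\big|\le Cs^{1-d/2}.
\end{equation}
The first two follow from the Gaussian bounds on $h_s$ and its gradient \cite{CLY81}. The third follows from the small-time expansion \cite[Chapter 2]{BGV92}, whose leading coefficient is $1+O(\rho^2)$.

\begin{lemma}[Gradient bound]\label{lem:grad}
Let $G_k=\sup\{\Lip(P^ku):\|u\|_\infty\le1\}$. Then $G_k\le C/\ell_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $H=e^{\sigma^2\Delta/4}$, with kernel $h$. By \eqref{eq:heat}, $|h-K|\le C\sigma^{2-d}$.

\emph{Step 1. Comparison of one step.} We claim that, for Lipschitz $u$,
\begin{equation}\label{eq:compare}
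\|(P-H)Pu\|_\infty\le C\Lambda^{d+2}\delta\sigma\Lip(u).
\end{equation}
We have $(P-H)Pu(x)=n^{-1}\sum_lD(x,X_l)u(X_l)$, where
\[
D(x,y)=\frac1n\sum_j\frac{K(x,X_j)K(X_j,y)}{q(x)q(X_j)}-\int\frac{h(x,z)K(z,y)}{q(z)}\,d\mu(z).
\]
Intermediate points farther than $\sigma\Lambda$ from $x$ contribute less than any power of $1/n$. For $z\in B(x,\sigma\Lambda)$, both $q(z)$ and $f(z)$ equal $f(x)+O(\Lambda\delta)$, by \eqref{eq:kde}. Use (S3) for the first term of $D$ and the bound on $h-K$ for the second. Each term then equals
\[
\frac1{f(x)}\int K(x,z)K(z,y)\,d\mu(z)+O(\Lambda\delta\sigma^{-d}).
\]
So $|D|\le C\Lambda\delta\sigma^{-d}$. When $\rho(x,y)>2\sigma\Lambda$, the Gaussian tails make $|D(x,y)|$ smaller than any power of $1/n$. Since $(P-H)P$ annihilates constants, we may replace $u(X_l)$ by $u(X_l)-u(x)$. By (S1), the sum is then at most $C\Lambda\delta\sigma^{-d}(\sigma\Lambda)^{d+1}\Lip(u)$. This is \eqref{eq:compare}.

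\emph{Step 2. Iteration.} By \eqref{eq:onestep} and \eqref{eq:heat}, $\Lip(PH^bu)\le C\|u\|_\infty/(\sigma\sqrt{b+1})$ for $0\le b\le T_*$. For $4\le k\le T_*$, telescoping gives
\[
P^k=PH^{k-3}P^2+\sum_{b=0}^{k-4}PH^b\,(P-H)P\,P^{k-3-b}.
\]
Together with \eqref{eq:compare} this yields
\[
G_k\le\frac C{\sigma\sqrt k}+C\Lambda^{d+2}\delta\sum_{b=0}^{k-4}\frac{G_{k-3-b}}{\sqrt{b+1}} .
\]
The sequence $G_k$ is nonincreasing and $G_1\le C/\sigma$. Put $\Gamma=\max_{1\le k\le T_*}\sigma\sqrt k\,G_k<\infty$. The sums $\sum_b((b+1)(k-3-b))^{-1/2}$ are bounded, so
\[
\Gamma\le C+C\Lambda^{d+2}\delta\sqrt{T_*}\,\Gamma\le C+C\Gamma/\Lambda .
\]
Hence $\Gamma\le C$. Monotonicity of $G_k$ covers $k>T_*$.
\end{proof}

A gradient bound prevents a transition density from having a narrow peak. This turns Lemma~\ref{lem:grad} into an upper bound for the penalty.

\begin{lemma}[Smoothing]\label{lem:smooth}
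For all $k\ge1$ and $i\ne j$,
\[
\|P^k\xi\|_2+\sigma^{d/2}\|P^k\xi\|_\infty\le C\ell_k^{-d/2}\min(1,\rho_{ij}/\ell_k).
\]
\end{lemma}

\begin{proof}
Let $p_k(x,l)=(P^k\one_l)(x)/\nu_l$ and $U_k=\max_{i,l}p_k(X_i,l)$. Then $U_k$ is nonincreasing, $U_1\le C\sigma^{-d}$, and $\|p_k(\cdot,l)\|_1=1$. Also $\Lip(p_{k+k'}(\cdot,l))\le G_kU_{k'}$.

Let $2k\le T_*$, and suppose $U_{2k}>2^{-d/2}U_k$. By Lemma~\ref{lem:grad}, some $p_{2k}(\cdot,l)$ is at least $U_{2k}/2$ on a ball of radius $c\ell_k$. This ball has $\nu$-mass at least $c\ell_k^d$, so $U_{2k}\le C\ell_k^{-d}$. Whether or not the supposition holds, we get $U_{2k}\ell_{2k}^d\le\max(U_k\ell_k^d,C)$. Induction over powers of two and monotonicity give $U_k\le C\ell_k^{-d}$ for all $k$.

For $k\ge2$ it follows that
\[
\|P^k\xi\|_\infty\le\min\big(U_k,\ \rho_{ij}G_{\lceil k/2\rceil}U_{\lfloor k/2\rfloor}\big)\le C\ell_k^{-d}\min(1,\rho_{ij}/\ell_k).
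\]
For $k=1$ the same bound is in \eqref{eq:Pxi}. By duality, $\|P^k\xi\|_1\le\min(2,G_k\rho_{ij})$. The claim follows from $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ and $\sigma\le\ell_k$.
\end{proof}

For the matching lower bound we need test functions whose increments survive the diffusion.

\begin{lemma}[Slowly varying functions]\label{lem:slow}
Let $\sigma\le R\le1$, and let $\varphi$ be smooth with $|\nabla\varphi|\le C/R$ and $|\nabla^2\varphi|\le C/R^2$. Then $\psi=P\varphi-\varphi$ satisfies
\[
\|\psi\|_\infty+\sigma\Lip(\psi)\le C\big(\delta\sigma/R+\sigma^2/R^2\big).
\]
\end{lemma}

\begin{proof}
Write $\E_x$ and $\Cov_x$ for averages over a sample point $z$ drawn from $P(x,\cdot)$, and write $v=v(x,z)$. By (S2), \eqref{eq:kde} and Gaussian integration in normal coordinates,
\[
\E_xv=O(\delta),\qquad \E_x[v\otimes v]=\tfrac12I+O(\delta).
\]
Taylor's formula gives $\varphi(z)-\varphi(x)=\sigma\langle\nabla\varphi(x),v\rangle+O(\rho(x,z)^2/R^2)$. This also holds for $\rho(x,z)>\iota/4$, where the remainder absorbs both other terms. Averaging with \eqref{eq:moments} bounds $\|\psi\|_\infty$.

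Next, $\nabla_xK(x,z)=(2/\sigma)K(x,z)v+O(e^{-c/\sigma^2})$ almost everywhere, with no error when $\rho(x,z)\le\iota/4$. Hence
\[
\nabla P\varphi(x)=\sum_l\frac{\nabla_xK(x,X_l)}{nq(x)}\big(\varphi(X_l)-P\varphi(x)\big)
=\frac2\sigma\Cov_x\big(v,\varphi(z)\big)+O(e^{-c/\sigma^2}).
\]
Insert Taylor's formula and use \eqref{eq:moments} with $b\le3$. The right side becomes
\[
2\Cov_x(v,v)\nabla\varphi(x)+O(\sigma/R^2)=\nabla\varphi(x)+O(\delta/R+\sigma/R^2).
\]
This bounds $\Lip(\psi)$.
\end{proof}

\subsection{Geometry implies the two-sided estimate}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
Write $Q\xi=w\xi+e$, where $e=\sum_{k\ge1}\Prob(J=k)P^k\xi$.

\emph{Step 1. Upper bound on $e$.} The clock condition and $T\le T_*$ give $\E[\ell_J^{-d/2-1};J\ge1]\le C\ell^{-d/2-1}$. By H\"older's inequality, $\E[\ell_J^{-d/2};J\ge1]\le C\ell^{-d/2}$. Averaging Lemma~\ref{lem:smooth} over $J$ gives
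\begin{equation}\label{eq:eupper}
\|e\|_2+\sigma^{d/2}\|e\|_\infty\le Cs_{ij}.
\end{equation}

\emph{Step 2. Lower bound on $e$.} Let $R=A\ell$, with a large constant $A$ to be fixed. Until then, constants do not depend on $A$. Both $\ell$ and $\delta\sqrt T$ are at most $\Lambda^{-d-3}$, so we may assume that $R\le\min(1,\iota/4)$ and $\delta\sqrt T\le1/A$.

If $\rho_{ij}>R$, put $\varphi=\chi(2\rho(X_i,\cdot)/R)$. Otherwise let $u_0$ be the unit vector at $X_i$ pointing to $X_j$, and put $\varphi(\exp_{X_i}u)=-\chi(|u|/R)\langle u,u_0\rangle/R$ for $|u|\le 2R$, extended by zero. In both cases $\varphi$ satisfies the hypotheses of Lemma~\ref{lem:slow}, and
\[
\varphi(X_i)-\varphi(X_j)=\min(1,\rho_{ij}/R),\qquad \|\varphi\|_2\le CR^{d/2}.
\]
That lemma gives $\|\psi\|_\infty+\sigma\Lip(\psi)\le C/(A^2T)$. Since $P^k\varphi-\varphi=\sum_{b=0}^{k-1}P^b\psi$, Lemma~\ref{lem:grad} yields
\[
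\|P^k\varphi-\varphi\|_\infty\le\frac{Ck}{A^2T},\qquad
\Lip(P^k\varphi-\varphi)\le\frac C{A^2T\sigma}\Big(\sqrt k+\frac k{\sqrt{T_*}}\Big).
\]
Averaging over $J$, we get $\|Q\varphi-\varphi\|_\infty\le C/A^2$ and $\Lip(Q\varphi-\varphi)\le C/(AR)$. By \eqref{eq:xi},
\[
\langle e,\varphi\rangle=Q\varphi(X_i)-Q\varphi(X_j)-w\big(\varphi(X_i)-\varphi(X_j)\big)\ge\Big(1-w-\frac CA\Big)\min(1,\rho_{ij}/R).
\]
As $1-w\ge1/C_0$, we can fix $A$ so that the first factor is at least $1/(2C_0)$. Cauchy--Schwarz then gives $\|e\|_2\ge cs_{ij}$.

\emph{Step 3. The cross term.} We have
\[
d_Q(i,j)^2=w^2\|\xi\|_2^2+2w\big(e(X_i)-e(X_j)\big)+\|e\|_2^2 .
\]
By \eqref{eq:xi} and \eqref{eq:kde}, the first term is $\zeta(\frac12(F_i+F_j)+O(\eps))$. By \eqref{eq:eupper} and Step 2, the second has absolute value at most
\[
Cw\sigma^{-d/2}\|e\|_2\le\tfrac12\|e\|_2^2+Cw^2\sigma^{-d}\le\tfrac12\|e\|_2^2+C\zeta/N .
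\]
Since $1/N\le\eps$ and $\|e\|_2\asymp s_{ij}$, the theorem follows.
\end{proof}

\subsection{Multiscale diffusion in every dimension}

For lazy diffusion $w$ decays exponentially, so within the window $\ell$ exceeds $\sigma$ only by a logarithmic factor. This causes the restriction $d\le4$ in Corollary~\ref{cor:rate}. A power of the resolvent averages the heat semigroup over times and makes $w$ decay polynomially. Unlike the multiscale dissimilarity of \cite{Has26}, whose definition involves $m_f$, it is computed from the graph alone.

\begin{theorem}[Multiscale meeting at the optimal rate]\label{thm:ms}
Let $d\ge1$, $0<\alpha\le1$ and $\sigma=(\Lambda/n)^{1/(2\alpha+d)}$. Put
\[
Q=\big(I+T(I-P)\big)^{-p},\qquad p=\frac d4+1,\qquad T=\sqrt{N\Lambda}.
\]
Then $\dMD(g_n\circ\hat m,m_f)\le C(\log n/n)^{\alpha/(2\alpha+d)}$ with probability at least $1-n^{-2}$.
\end{theorem}

\begin{proof}
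The binomial series shows that $J$ is negative binomial:
\[
\Prob(J=k)=\binom{k+p-1}{k}(1+T)^{-p}\Big(\frac T{1+T}\Big)^k .
\]
Thus $w=(1+T)^{-p}\le\frac12$, $\E J=pT$, and $\Prob(J=k)\le Ck^{p-1}T^{-p}$ for $k\ge1$. Since $(d+2)/4=p-\frac12$,
\[
\E\big[J^{-(d+2)/4};J\ge1\big]\le CT^{-p}\sum_{1\le k\le T}k^{-1/2}+T^{1/2-p}\le CT^{-(d+2)/4}.
\]
So $J$ is a clock of scale $T$. From $\Lambda/N=\sigma^{2\alpha}$ we get $\delta=2\sigma^\alpha$ and $T=\Lambda\sigma^{-\alpha}\le T_*$. Moreover
\[
B\asymp\frac T{N\sigma^2}=\sigma^{\alpha-2},\qquad B\ell^2\asymp\frac{T^2}N=\Lambda\to\infty .
\]
Theorem~\ref{thm:finite} applies, with $Br_n^2\le C\sigma^\alpha$ and $B^{-\alpha/(2-\alpha)}\asymp\sigma^\alpha$.
\end{proof}

\begin{remark}[$k$-NN graphs]
Keep only the loops and the edges of the symmetrized $k$-NN graph, with $k\ge N\Lambda^{d+1}$. By (S1), only edges longer than $\sigma\Lambda$ are removed, and their weights are at most $C\sigma^{-d}e^{-\Lambda^2}$. So $q$, $\nu$, $P$, and hence $Q$, $d_Q$ and $\hat m$, change by less than any power of $1/n$. The scales compared in Theorems~\ref{thm:meeting}, \ref{thm:window}, \ref{thm:ms} and Corollary~\ref{cor:rate} are at least a fixed power of $1/n$. These results therefore hold for this graph as well.
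\end{remark}

\section{Discussion}\label{sec:discussion}

Single linkage on diffusion distance estimates the density cluster tree, provided the walk is lazy and is stopped at a time logarithmic in the degree. At that time it has typically travelled a vanishing distance, so mixing inside clusters plays no role. The density enters through the holding term, which is carried by the eigenvalues of $P$ near zero. For this reason our results concern the full diffusion distance and do not cover embeddings truncated to a few leading eigenvectors.

Three questions remain. The negative part of Theorem~\ref{thm:window} stops at the horizon $T_*$, and we have not analyzed later times. For $d\ge5$ and $1<\alpha\le2$, Theorem~\ref{thm:finite} gives a polynomial rate, but we have not shown that the minimax rate is attained. Finally, degrees are biased near a boundary, so manifolds with boundary would need a correction to the kernel.

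\end{document}
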